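# A Cube-Root Law for the Variational Information Bottleneck with Fixed Noise and a Bias-Free Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible Variational Information Bottleneck (FVIB) serves every value of the multiplier $\beta$ after one training. It rests on a Taylor approximation of the Variational Information Bottleneck (VIB) objective, under which the encoder covariance need not be learned. We determine what this costs for the exact objective. We keep the setting of the FVIB analysis: $d$ balanced classes, a Gaussian encoder with unconstrained means, a standard normal prior, and a linear softmax classifier without bias. For fixed $\beta\in(0,1)$, the smallest gap to the Information Bottleneck optimum over all models with an input-independent covariance is $c_\beta(\log d)^{1/3}+O(\log\log d)$, with an explicit $c_\beta$. FVIB has a gap of order $\sqrt{\log d}$ even after optimal retuning. We also find the order of the gap for every number of distinct covariance matrices: it stays bounded exactly when $d/(\log d)^{O(1)}$ of them are allowed. Allowing a classifier bias also makes it bounded. Finally, we compute the asymptotic factor lost by serving an interval of $\beta$ through scalar rescaling of one model with isotropic noise.

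## 1. Introduction

The Information Bottleneck (IB) asks for a representation $Z$ of an input $X$ that maximizes $I(Z;Y)-\beta I(X;Z)$, where $Y$ is the label (Tishby et al., 2000). VIB maximizes a lower bound on this quantity, using a Gaussian encoder and a softmax classifier (Alemi et al., 2016). Each $\beta$ ordinarily needs its own training run.

Kudo et al. (2024) avoid the repeated runs. They expand the log likelihood to second order and solve the resulting problem in closed form. The class means of the solution form a regular simplex in dimension $d-1$, and its covariance is $\beta I$ for every input. Since $\beta$ enters only through scalars, one regression gives all the models. This method is FVIB.

How close can a method of this kind come to the optimum of the exact objective? We give FVIB every freedom except two: the covariance stays independent of the input, and the classifier stays without bias. The means, dimension, covariance matrix and weights may all be chosen anew for each $\beta$. We prove a lower bound for this whole class and construct a model that matches its leading constant. We then interpolate between one covariance and one per class, and measure the further cost of tying different values of $\beta$ together.

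**Table 1.** Gap to the IB optimum for $d$ balanced classes, fixed $\beta\in(0,1)$ and $d\to\infty$. The constants are defined in Section 2.2. The FVIB rows assume that its regression fits exactly. Only the last row uses a bias.

| Model | Gap |
|---|---|
| FVIB as prescribed | at least $(\tfrac12-o(1))\,\beta\log(1/\beta)\,d$ |
| FVIB with noise level and temperature retuned | $(1+o(1))\,\mathcal I_\beta\sqrt{2\log d}$ |
| Best model with one covariance | $(1+o(1))\,c_\beta(\log d)^{1/3}$ |
| Best model with $d/(\log d)^{O(1)}$ covariances | $O(1)$ |
| Best model with one covariance and a bias | less than $3/2$ |

The results concern the training objective with many classes. They make no claim about test accuracy, and their error terms are too large to give numerical predictions at $d=10$.

## 2. Analysis of the Exact Objective

We recall the objective, fix the setting, and state the optimal gap. All proofs are in Appendix A.

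### 2.1 Variational Information Bottleneck

For an encoder $p(z|x)$, a classifier $q(y|z)$ and a prior $r$, write

$$\mathrm{CE}=\mathbb E[-\log q(Y|Z)],\qquad R=\mathbb E\,D_{KL}\big(p(\cdot|X)\,\|\,r\big).$$

VIB maximizes $\mathcal L_{VIB}=-\mathrm{CE}-\beta R$.

Suppose that $Y$ is a function of $X$ and is uniform on $d$ classes, and put $H=\log d$. The IB optimum is then $(1-\beta)H$, attained by $Z=Y$ (Kolchinsky et al., 2018). The VIB lower bound is $H+\mathcal L_{VIB}$. We call their difference the *gap*:

$$\Delta=\mathrm{CE}+\beta(R-H).$$

Minimizing $\Delta$ is the same as maximizing $\mathcal L_{VIB}$. The standard variational inequality $H-\mathrm{CE}\le I(Z;Y)\le I(X;Z)\le R$ gives

$$0\le \mathrm{CE}\le\frac{\Delta}{1-\beta},\qquad |R-H|\le\frac{\Delta}{\min(\beta,1-\beta)}.\tag{1}$$

### 2.2 Settings for Analysis

We use the setting of Kudo et al. (2024, Section 2.2). The pair $(X,Y)$ is drawn from a class-balanced training set whose labels are determined by the inputs. A *model* consists of a dimension $\kappa$, arbitrary functions $\mu$ and $\Sigma\succ0$, and a matrix $W\in\mathbb R^{d\times\kappa}$, with

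$$p(z|x)=\mathcal N(\mu(x),\Sigma(x)),\qquad r=\mathcal N(0,I_\kappa),\qquad q(\cdot|z)=\mathrm{Softmax}(Wz).$$

There is no bias unless we say so. Let $\Delta_\beta^*(d,M)$ be the infimum of the gap over models in which $\Sigma(x)$ takes at most $M$ distinct values. FVIB has $M=1$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define

$$\mathcal I_\beta=\varphi(\Phi^{-1}(\beta)),\qquad c_\beta=\tfrac32\big(\beta\,\mathcal I_\beta^2\big)^{1/3},\qquad k_\beta=2\big(\beta H/\mathcal I_\beta\big)^{2/3}.$$

Asymptotic notation refers to $d\to\infty$. Implied constants depend only on $\beta$ and are uniform on compact subsets of $(0,1)$.

### 2.3 The Optimal Gap

**Theorem 2.1.** *In the setting of Section 2.2, fix $\beta\in(0,1)$. Let $d\ge16$, $1\le M\le d$ and $\Lambda=\log(d/M)$. Then*

$$c_\beta\Lambda^{1/3}-O(\log\log d)\ \le\ \Delta^*_\beta(d,M)\ \le\ c_\beta\Lambda^{1/3}+O(1),\tag{a}$$

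$$1+\Delta^*_\beta(d,M)\ \asymp\ 1+\min\Big\{\Lambda^{1/3},\ \sqrt{\Lambda/\log\log d}\Big\}.\tag{b}$$

*Diagonal covariances suffice for the upper bounds. For $M=1$ and large $d$, isotropic noise in dimension $\lceil k_\beta\rceil$ suffices.*

The exponent $1/3$ has an informal explanation. A code in $k$ dimensions must carry $H/k$ nats per coordinate. A classifier without bias ranks the classes by the direction of $Z$ alone. The radial coordinate is therefore paid for but unused, at a cost of $\beta H/k$. The information density also fluctuates with variance $k/2$, at a cost of $\mathcal I_\beta\sqrt{k/2}$. The sum is smallest at $k=k_\beta$. The lower bound shows that anisotropic noise, unequal norms and additional weak coordinates cannot improve the leading term.

By (b), the gap stays bounded along a sequence $(d,M)$ if and only if $M\ge d/(\log d)^{O(1)}$. Even $M=d^{0.99}$ changes only the constant in front of $(\log d)^{1/3}$. For the Taylor objective, one covariance is optimal (Kudo et al., 2024, Lemma 2.1). For the exact objective, approaching the optimum within a constant requires a number of covariances that is nearly linear in the number of classes.

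The assumption on the bias cannot be removed.

**Proposition 2.2.** *If the classifier may have a bias, then for all $d\ge2$ and $\beta\in(0,1)$ some model with $\kappa=1$ and $M=1$ has $\Delta<3/2$.*

Thus each of the two simplifications in FVIB costs at most a constant by itself, while together they have an unbounded cost.

## 3. Limits of Single-Training Methods

FVIB has two further features. Its noise is isotropic, and it responds to $\beta$ only through scalars. We examine them in turn.

### 3.1 Isotropic Noise in a Given Dimension

**Theorem 3.1.** *In the setting of Section 2.2, fix $\beta\in(0,1)$. Uniformly in $\kappa$, every model with $\Sigma(x)\equiv sI_\kappa$ satisfies*

$$\Delta\ge(1-o(1))\min\{F_\beta(\kappa),\sqrt H\},\qquad F_\beta(\kappa)=\frac{\beta H}{\kappa}+\mathcal I_\beta\sqrt{\frac\kappa2\big(1-e^{-4H/\kappa}\big)}.$$

When its regression fits exactly, FVIB uses the mean $\sqrt{1-s}\,v_y$ for class $y$ and the covariance $sI_{d-1}$, with $s=\beta$. Here $v_1,\dots,v_d$ form a centered regular simplex with $|v_y|^2=d-1$. Up to a common shift, the rows of $W$ are a multiple of these vectors, and Confidence Tuning changes that multiple.

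Comparisons of IB curves ignore how a curve is parametrized. It is therefore fair to let FVIB choose $s$ freely as well.

**Proposition 3.2.** *Fix $\beta\in(0,1)$ and assume an exact fit. With $s=\beta$ and any temperature, FVIB has $\Delta\ge\beta\big(\frac{d-1}2\log\frac1\beta-H\big)$. With the best $s$ and temperature, its gap is $(1+o(1))\,\mathcal I_\beta\sqrt{2H}$.*

The model of Theorem 2.1 therefore improves on retuned FVIB by a factor of order $(\log d)^{1/6}$. No model with one covariance and no bias improves on it by a larger order.

### 3.2 Serving an Interval of $\beta$ by Rescaling

A *rescaled family* consists of a dimension $\kappa$, a map $h$ and a matrix $W_0$, all independent of $\beta$, together with positive scalars $a_\beta,s_\beta,t_\beta$. At $\beta$ it uses

$$\mu=a_\beta h,\qquad \Sigma=s_\beta I_\kappa,\qquad W=t_\beta W_0.$$

FVIB is one such family. Write $\Delta_\beta$ for the gap of the family at $\beta$.

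**Theorem 3.3.** *In the setting of Section 2.2, fix $0<\beta_1<\beta_2<1$ and put $\gamma=\big(\beta_2\mathcal I_{\beta_1}/(\beta_1\mathcal I_{\beta_2})\big)^{1/3}$. Then $\gamma>1$ and*

$$\lim_{d\to\infty}\ \inf_{\text{rescaled families}}\ \sup_{\beta\in[\beta_1,\beta_2]}\frac{\Delta_\beta}{\Delta^*_\beta(d,1)}=\frac{1+\gamma+\gamma^2}{3\,\big(\gamma(1+\gamma)/2\big)^{2/3}}>1.$$

The lower bound uses only the two endpoints, and it holds even if the means and weights are retrained at each. Hence no single dimension with isotropic noise is asymptotically optimal at two different values of $\beta$. The factor is about $1.30$ on $[10^{-6},0.9]$ and is unbounded as $\beta_2\to1$.

## 4. Related Works

### 4.1 Sweeping $\beta$ after One Training

The closest work is Kudo et al. (2024). Their guarantees concern the Taylor objective and are not contradicted here. Their derivation builds on analyses of variational autoencoders (Lucas et al., 2019; Sicks et al., 2021). Bae et al. (2022) condition an autoencoder on $\beta$.

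Tavakoli and Bose (2026) freeze a representation and fit a compressor for each $\beta$. They bound the loss by the representation's failure of sufficiency, and isolate a second term due to the compressor class, which their bound does not control. We evaluate the analogous loss for the variational objective with Gaussian encoders and bias-free classifiers. It is present even when the representation is sufficient.

### 4.2 Class Geometry and Channel Coding

Simplex codes also arise in neural collapse (Papyan et al., 2020). Jiang et al. (2023) study bias-free classifiers with more classes than dimensions, under norm constraints and without encoder noise.

Several of our tools come from coding theory.

- Random spherical codes and conical decoding regions go back to Shannon (1959). Zlatanov (2026) gives sharp high-SNR asymptotics for equal-energy codes in a fixed dimension $k$, where only $k-1$ coordinates carry information.
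- Lemma A.1 is a log-loss form of the converses of Verdú and Han (1994) and Polyanskiy et al. (2010). The latter also develop the variance term known as dispersion.
- The function $\mathcal I_\beta$ appears as a second-order constant in Kostina et al. (2015).
- Replacing probabilities by ranks is familiar from guessing (Arikan, 1996).
- Lemma A.7 adapts flash signaling (Verdú, 2002).

In our problem the energies are not constrained to be equal, and the dimension and noise covariance are optimized. The new steps are Lemma A.3, which charges for the radial coordinate in any such model, Lemma A.4, which limits what one covariance can carry, and the simulation of a bias in Lemma A.7. To our knowledge, the resulting laws have not appeared before.

## 5. Conclusions

With an input-independent covariance and no classifier bias, the exact VIB objective falls short of the IB optimum by $c_\beta(\log d)^{1/3}$ to leading order. This is the limit of any improvement to FVIB that keeps both features. Nearly one covariance per class, or a bias vector, reduces the gap to a constant. We have not determined the $O(\log\log d)$ term in Theorem 2.1(a), or the behavior when $\beta$ varies with $d$.

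## A. Proofs

Throughout, $C$ denotes an absolute constant that may change between lines. The variable $G$ is standard normal, $N$ is a standard normal vector, and $u_+=\max(u,0)$. Put $z_\beta=\Phi^{-1}(1-\beta)$. Differentiation gives

$$\min_{c\in\mathbb R}\{\beta c+\mathbb E(G-c)_+\}=\mathcal I_\beta,\quad\text{attained at }c=z_\beta,\tag{2}$$

$$\inf_{l>0}\big\{\beta l+\mathcal I_\beta\sqrt{u/(2l)}\big\}=c_\beta u^{1/3}\qquad(u\ge0).\tag{3}$$

### A.1 Two Standard Tools

**Lemma A.1.** *Let $Z'$ have density $p'_x$ given $X=x$. Let $f_y\ge0$ satisfy $\sum_yf_y\le1$, and let $Q$ be a positive probability density. Then*

$$1+\mathbb E[-\log f_Y(Z')]\ \ge\ \mathbb E\Big(H-\log\frac{p'_X(Z')}{Q(Z')}\Big)_+\ \ge\ \mathbb E\big(H-D_{KL}(p'_X\|Q)\big)_+.$$

*Proof.* Put $i'=\log(p'_X(Z')/Q(Z'))$ and $U=\log f_Y(Z')+H-i'$. Since the classes are balanced, $\mathbb Ee^U\le\sum_y\int f_yQ\le1$. Hence $\mathbb EU_+\le1$. The quantity $-\log f_Y(Z')=H-i'-U$ is nonnegative, so it is at least $(H-i')_+-U_+$. This gives the first inequality. The second is Jensen's inequality given $X$. ∎

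**Lemma A.2.** *Let $\xi=\sum_j[a_j(N_j^2-1)+b_jN_j]$ with $|a_j|\le\frac12$, and let $V=\operatorname{Var}\xi$. For every 1-Lipschitz $\psi$,*

$$|\mathbb E\psi(\xi)-\mathbb E\psi(\sqrt VG)|\le\tfrac32.$$

*Proof.* We may assume $V>0$. We use the following form of Stein's bound (Nourdin and Peccati, 2012, Chapters 3 and 5). If $\mathbb E[\xi f(\xi)]=\mathbb E[Sf'(\xi)]$ for all $C^1$ functions $f$ with bounded derivative, then the left side is at most $\mathbb E|S-V|/\sqrt V$.

Gaussian integration by parts gives this identity with $S=\sum_j(a_jN_j+b_j)(2a_jN_j+b_j)$. We have $\mathbb ES=\sum_j(2a_j^2+b_j^2)=V$ and $\operatorname{Var}S=\sum_j(8a_j^4+9a_j^2b_j^2)\le\frac94V$. ∎

### A.2 Lower Bounds in Theorem 2.1

The loss $-\log q(y|z)$ is convex in $z$, so removing independent centered noise cannot increase CE. Lowering to $1$ every eigenvalue of $\Sigma(x)$ that exceeds $1$ therefore increases neither CE, nor $R$, nor the number of covariances. We assume from now on that $\Sigma(x)\preceq I$.

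Write $p_x$ for the encoder density and $Z=\mu+\Sigma^{1/2}N$, suppressing the argument $X$. Define

$$K=D_{KL}(p_X\|r),\qquad \nu=\Sigma^{-1/2}\mu,\qquad V=\tfrac12\|I-\Sigma\|_F^2+\mu^\top\Sigma\mu,$$

$$\tau=\frac1{1+2R},\qquad \ell=\log(1+\tau|\nu|).$$

Note that $\mathbb EK=R$ and $\mathbb E|\mu|^2\le2R$.

**Lemma A.3.** *Every bias-free model with $\Sigma(x)\preceq I$ satisfies*

$$\mathbb E\big[\beta\ell+\mathcal I_\beta\sqrt V\big]\le\Delta+2\log(1+\mathrm{CE})+C.$$

*Proof.* We show that the classifier still works when the mean is multiplied by an unknown gain, although that gain lowers the information density by about $\ell$. Let $T$ be independent and uniform on $[0,\tau]$, and put $Z'=(1+T)\mu+\Sigma^{1/2}N$.

*Step 1: decoding $Z'$.* Define the rank $\rho_y(z)=\#\{j:(Wz)_j\ge(Wz)_y\}$. Then $q(y|z)\le1/\rho_y(z)$. Because there is no bias, $\rho_y$ is invariant under positive scaling of $z$. The vector $Z'/(1+T)$ has mean $\mu$ and less noise than $Z$. By convexity,

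$$\mathbb E\log\rho_Y(Z')\le\mathbb E\Big[-\log q\Big(Y\,\Big|\,\frac{Z'}{1+T}\Big)\Big]\le\mathrm{CE}.$$

Put $f_y=1/\big(2\rho_y(1+\log\rho_y)^2\big)$. The $n$-th smallest rank is at least $n$, and $\sum_{n\ge1}1/(n(1+\log n)^2)\le2$. Hence $\sum_yf_y\le1$. Jensen's inequality gives

$$\mathbb E[-\log f_Y(Z')]\le\mathrm{CE}+2\log(1+\mathrm{CE})+\log2.\tag{4}$$

*Step 2: the density of $Z'$.* Given $X$, let $G$ be the component of $N$ along $\nu$, or along any fixed direction if $\nu=0$. The component of $\Sigma^{-1/2}Z'$ in that direction is $(1+T)|\nu|+G$. Its density is at most $\min\{1,1/(\tau|\nu|)\}\le2e^{-\ell}$. The orthogonal components are those of $N$. Therefore

$$p'_X(Z')\le p_X(Z)\cdot2\sqrt{2\pi}\,e^{G^2/2-\ell}.$$

Also,

$$\log\frac{r(Z)}{r(Z')}=\Big(T+\frac{T^2}2\Big)|\mu|^2+T\mu^\top\Sigma^{1/2}N,$$

whose expected absolute value is at most $3\tau R+\tau\sqrt{2R}\le2$.

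Put $i=\log(p_X(Z)/r(Z))$. We have shown that $\log(p'_X(Z')/r(Z'))\le i-\ell+\eta$ for a random variable $\eta$ with $\mathbb E|\eta|\le C$. Lemma A.1 with $Q=r$, together with (4), gives

$$\mathrm{CE}+2\log(1+\mathrm{CE})+C\ge\mathbb E(H+\ell-i)_+.$$

*Step 3: fluctuations.* Add $\beta(R-H)=\beta\,\mathbb E(i-H)$ to both sides. With the 1-Lipschitz function $\psi(u)=\beta u+(-u)_+$, we obtain

$$\Delta+2\log(1+\mathrm{CE})+C\ge\beta\,\mathbb E\ell+\mathbb E\psi(i-H-\ell).$$

Given $X$, use an eigenbasis of $\Sigma$, with eigenvalues $s_j\in(0,1]$. Then

$$i=K+\sum_j\Big[\frac{s_j-1}2(N_j^2-1)+\sqrt{s_j}\,\mu_jN_j\Big],$$

and the sum has variance $V$. Lemma A.2 and (2) give $\mathbb E[\psi(i-H-\ell)\mid X]\ge\mathcal I_\beta\sqrt V-\frac32$. ∎

Next put $t(X)=\lceil\log(1+|\nu|)\rceil$ and $\lambda=\frac72+\log(1+2R)$. Since $1+|\nu|\le e^\ell/\tau$,

$$2t(X)+5\le2(\ell+\lambda).\tag{5}$$

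**Lemma A.4.** *If $\Sigma(x)\preceq I$ takes at most $M$ values, then*

$$\mathbb E\big(\Lambda-2(\ell+\lambda)(V+1)\big)_+\le\mathrm{CE}+1.$$

*Proof.* List the covariances as $\Sigma_1,\dots,\Sigma_M$, with repetition if necessary. Fix $g\le M$ and an integer $t\ge0$, and let $s_j$ be the eigenvalues of $\Sigma_g$. Let $Q_{g,t}$ be the centered Gaussian with the same eigenvectors and with eigenvalues $s_j/w_j$, where $w_j=\max(s_j^2,e^{-2t})$. Define the probability density

$$Q=\sum_{g,t}\frac{Q_{g,t}}{M(t+1)(t+2)}.$$

For an input $x$ with covariance $\Sigma_g$, take $t=t(x)$. Then

$$D_{KL}(p_x\|Q_{g,t})=\tfrac12\sum_j(w_j-1-\log w_j)+\tfrac12\sum_jw_j\nu_j^2.$$

The last sum is at most $\sum_js_j^2\nu_j^2+e^{-2t}|\nu|^2\le\mu^\top\Sigma\mu+1$.

For the first sum, the power series in $1-w$ gives $w-1-\log w\le(1-w)^2(\frac12+\log\frac1w)$ on $(0,1]$. Moreover,

$$(1-w_j)^2\le(1-s_j^2)^2\le(1-s_j)^2(1+3s_j),\qquad \log\tfrac1{w_j}=\min\big(2t,\,2\log\tfrac1{s_j}\big).$$

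Using $s\log(1/s)\le1/e$, we get

$$w_j-1-\log w_j\le(1-s_j)^2\big(2t+2+6/e\big)\le(1-s_j)^2(2t+5).$$

Hence $D_{KL}(p_x\|Q_{g,t})\le(2t+5)V+\frac12$. Since $\log((t+1)(t+2))\le2t+1$,

$$D_{KL}(p_x\|Q)\le\log M+(2t+5)(V+1).$$

Apply (5) and Lemma A.1 with $Z'=Z$ and $f_y=q(y|\cdot)$. ∎

*Proof of the lower bounds.* We may assume $\Lambda\ge1$ and $\Delta\le c_\beta\Lambda^{1/3}$, since otherwise both bounds are immediate. By (1), $\mathrm{CE}=O(\Lambda^{1/3})$ and $\lambda=O(\log H)$. Define

$$\Psi(u)=\inf_{l\ge0}\Big\{\beta l+\mathcal I_\beta\sqrt{\frac u{2(l+\lambda)}}\Big\}.$$

This function is concave and nondecreasing, with $\Psi(0)=0$. Hence $\Psi(u)\ge\Psi(\Lambda)\big(1-(\Lambda-u)_+/\Lambda\big)$. By (3), we also have $\Psi(\Lambda)\le c_\beta\Lambda^{1/3}$.

Taking $u=2(\ell+\lambda)(V+1)$ and using Lemma A.4 gives

$$\mathbb E\big[\beta\ell+\mathcal I_\beta\sqrt{V+1}\big]\ge\mathbb E\Psi(u)\ge\Psi(\Lambda)-c_\beta\Lambda^{-2/3}(\mathrm{CE}+1)\ge\Psi(\Lambda)-O(1).$$

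Since $\sqrt{V+1}\le\sqrt V+1$, Lemma A.3 yields

$$\Psi(\Lambda)\le\Delta+2\log(1+\mathrm{CE})+O(1).\tag{6}$$

By (3), $\Psi(\Lambda)\ge c_\beta\Lambda^{1/3}-\beta\lambda$. This proves the lower bound in (a).

Considering $l\ge\lambda$ and $l\le\lambda$ separately gives

$$\Psi(\Lambda)\ge\min\Big\{c_\beta(\Lambda/2)^{1/3},\ \tfrac12\mathcal I_\beta\sqrt{\Lambda/\lambda}\Big\}.$$

The right side of (6) is $O(1+\Delta)$ by (1). This proves the lower bound in (b). ∎

### A.3 Upper Bounds in Theorem 2.1 and Proof of Proposition 2.2

In this subsection the encoder depends on the input only through its class. The gap of a model with $n$ classes is $\mathrm{CE}+\beta(R-\log n)$.

**Lemma A.5.** *Let $k\ge3$ and $n\ge2$. Define $l$ by $(k-1)l=\log n+z_\beta\sqrt{k/2}$, and assume that $\sigma=e^{-l}\le k^{-1/2}$. Draw $\mu_1,\dots,\mu_n$ independently and uniformly from the sphere of radius $\sqrt k$ in $\mathbb R^k$. Use the covariance $\sigma^2I_k$ and the classifier rows $\mu_j/\sigma^2$. Then*

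$$\mathbb E\Delta\le\beta l+\mathcal I_\beta\sqrt{k/2}+C.$$

*Proof.* The rate is $R=kl+k\sigma^2/2\le kl+\frac12$.

Condition on $Y$, $\mu_Y$ and $Z$, and apply Jensen's inequality to the other means. This gives $\mathbb E\,\mathrm{CE}\le\mathbb E\log(1+nB)$, where

$$B=e^{a-\mu_Y^\top Z/\sigma^2}\ \mathbb E_ve^{-a(1-v)},\qquad a=\sqrt k\,|Z|/\sigma^2,$$

and $v$ is one coordinate of a uniform unit vector in $\mathbb R^k$. The exponent in the first factor is

$$\frac{|Z-\mu_Y|^2-(|Z|-\sqrt k)^2}{2\sigma^2}\le\frac{|N|^2}2.$$

The density of $v$ is $\Gamma(k/2)(1-v^2)^{(k-3)/2}/\big(\sqrt\pi\,\Gamma(\frac{k-1}2)\big)$. Using $1-v^2\le2(1-v)$ and Stirling's formula,

$$\mathbb E_ve^{-a(1-v)}\le\pi^{-1/2}\,\Gamma(k/2)\,2^{(k-3)/2}a^{-(k-1)/2}\le Ce^{-k/2}(k/a)^{(k-1)/2}.$$

Consequently,

$$\log(nB)\le\frac{|N|^2-k}2-z_\beta\sqrt{k/2}+\frac{k-1}2\log\frac{\sqrt k}{|Z|}+C.$$

Projection onto $\mu_Y$ gives $|Z|/\sqrt k\ge|1+\epsilon G|$, with $\epsilon=\sigma/\sqrt k\le1/k$. We claim that $\mathbb E(-\log|1+\epsilon G|)_+\le C\epsilon$. Where $|1+\epsilon G|\ge\frac12$, the integrand is at most $2\epsilon|G|$. On $[-\frac12,\frac12]$, the density of $1+\epsilon G$ is at most $\epsilon^{-1}\varphi(1/(2\epsilon))\le C\epsilon$, and the logarithm is integrable. This proves the claim, so the positive part of the term containing $|Z|$ has expectation at most $C$.

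Now $\log(1+e^u)\le\log2+u_+$ and Lemma A.2 give

$$\mathbb E\,\mathrm{CE}\le\sqrt{k/2}\ \mathbb E(G-z_\beta)_++C.$$

Add $\beta(R-\log n)\le\beta l+\beta z_\beta\sqrt{k/2}+\frac12$ and use (2). ∎

If $k\asymp(\log n)^{2/3}$, then $l=(\log n)/k+O(1)\asymp(\log n)^{1/3}$. The assumption on $\sigma$ therefore holds for large $n$, and

$$\mathbb E\Delta\le\frac{\beta\log n}{k}+\mathcal I_\beta\sqrt{k/2}+O(1).\tag{7}$$

Taking $k=\lceil2(\beta\log n/\mathcal I_\beta)^{2/3}\rceil$ gives a model with gap at most $c_\beta(\log n)^{1/3}+O(1)$. For bounded $n$, including $n=1$, the model $Z\sim r$, $W=0$ satisfies the same bound. This proves the upper bound in (a) for $M=1$.

**Lemma A.6.** *Let $n\ge2$, $k\ge1$ and $s=n^{-2/k}$. Draw $\mu_1,\dots,\mu_n$ independently from $\mathcal N(0,(1-s)I_k)$. Use the covariance $sI_k$ and the logits $\mu_j^\top z/s-|\mu_j|^2/(2s)$, which include a bias. Then*

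$$\mathbb E\Delta\le\log2+\sqrt{k/2}.$$

*Proof.* We have $\mathbb ER=\log n$. The classifier is the exact posterior, and the average over $\mu_j$ of the density $\mathcal N(\mu_j,sI)$ is $r$. Jensen's inequality gives $\mathbb E\,\mathrm{CE}\le\mathbb E\log(1+ne^{-i})$, where

$$i=\log n+\tfrac12(|Z|^2-|N|^2).$$

Averaged over the code, both $Z$ and $N$ are standard normal. Thus $i-\log n$ is centered and has expected absolute value at most $\sqrt{2k}$. Its negative part has expectation at most $\sqrt{k/2}$. ∎

Taking $k=1$ proves Proposition 2.2.

**Lemma A.7.** *Let $M\ge2$, and let $m\ge1$ solve $m^2/2+\log m=\log M$. Suppose that an $n$-class model has one diagonal covariance, gap $\Delta_0$, and logits $w_j^\top z+b_j$ with $-m^2\le b_j\le0$. Then some bias-free model with $nM$ classes and at most $M$ diagonal covariances has gap at most $\Delta_0+C$.*

*Proof.* Index the classes by pairs $(g,j)$ with $g\le M$ and $j\le n$. Class $(g,j)$ emits $(Z^0,S)$, where $Z^0$ is the output of the given encoder for class $j$. The vector $S\in\mathbb R^M$ is independent of $Z^0$ and has independent coordinates: $S_g\sim\mathcal N(m,m^{-2})$, and the others are standard normal. The added rate is

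$$\tfrac12(m^2+m^{-2}-1)+\log m\le\log M.$$

Give class $(g',j')$ the linear logit $w_{j'}^\top Z^0+(3m+b_{j'}/m)S_{g'}$. With $U_{g'}=m(S_{g'}-m)$, this equals

$$\big(w_{j'}^\top Z^0+b_{j'}\big)+3m^2+\theta_{j'}U_{g'},\qquad \theta_{j'}=3+b_{j'}/m^2\in[2,3].$$

Put $\omega(u)=\max(e^{2u},e^{3u})$. The new loss exceeds the loss of the given model by at most

$$3|U_g|+\log\sum_{g'}\omega(U_{g'})\le3|U_g|+\sum_{g'}\log\big(1+\omega(U_{g'})\big).$$

The variable $U_g$ is standard normal, so its terms have bounded expectation. For $g'\ne g$, the density of $U_{g'}$ is

$$\frac1m\varphi\Big(m+\frac um\Big)\le\frac{\varphi(m)}me^{-u}=\frac{e^{-u}}{M\sqrt{2\pi}}.$$

Since $\int_{\mathbb R}\log(1+\omega(u))e^{-u}\,du<\infty$, the remaining $M-1$ terms also have bounded total expectation. ∎

*Proof of the upper bounds.* Let $M\ge2$ and $n=\lceil d/M\rceil$. Then $d\le nM\le2d$ and $\log n\le\Lambda+\log2$.

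It suffices to construct a model with $nM$ classes. Indeed, keep a uniformly random subset of $d$ classes and delete the other rows of $W$. The expected value of $\mathrm{CE}+\beta R$ does not increase, so some subset increases the gap by at most $\log2$.

Applying Lemma A.7 to the $n$-class model constructed after (7), with $b_j=0$, proves (a). The upper bound in (b) then follows if $\Lambda\ge(\log H)^3$, if $n=1$, or if $d$ is bounded.

In the remaining case, $M\ge2$ and $m\sim\sqrt{2H}$. Use Lemma A.6 with $k=\lceil2\log n/\log m\rceil$, so that $s\ge1/m$.

- Gaps are nonnegative, so Markov's inequality gives $\Delta_0\le3(\log2+\sqrt{k/2})$ with probability at least $2/3$.
- Since $\mathbb Ee^{|N|^2/4}=2^{k/2}$, a union bound gives $\max_j|\mu_j|^2\le2k+4\log(3n)$ with probability at least $2/3$.

Choose a code with both properties. Its biases are nonpositive and satisfy

$$|b_j|\le m\big(k+2\log(3n)\big)\le m^2$$

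for large $d$, because $k+2\log(3n)=O((\log H)^3)$. Lemma A.7 now gives a gap of $O(\sqrt k)=O(1+\sqrt{\Lambda/\log H})$. ∎

### A.4 Proof of Theorem 3.1

We may assume $\Delta\le\sqrt H$. Rescaling $Z$ by a positive scalar, and $W$ by its inverse, leaves CE unchanged. Choose the scalar that minimizes $R$. Then

$$\mathbb E|\mu|^2=\kappa(1-s),\qquad s\le1,\qquad R=\tfrac\kappa2\log\tfrac1s.$$

By (1), CE and $|R-H|$ are $O(\sqrt H)$. We bound the two terms in Lemma A.3.

*The variance term.* Put $\bar V=\frac\kappa2(1-s^2)$. Direct calculation gives

$$V=\bar V+2s(K-R),\qquad \bar V/s=\kappa\sinh(2R/\kappa)\ge2R.$$

Hence $\sqrt V\ge\sqrt{\bar V}\,\big(1-(R-K)_+/R\big)$. Lemma A.1 with $Q=r$ gives

$$\mathbb E(R-K)_+\le|R-H|+\mathrm{CE}+1=O(\sqrt H).$$

By concavity in $R$,

$$\bar V=\tfrac\kappa2\big(1-e^{-4R/\kappa}\big)\ge\min(1,R/H)\,\tfrac\kappa2\big(1-e^{-4H/\kappa}\big).$$

Thus $\mathbb E\sqrt V\ge(1-O(H^{-1/2}))\sqrt{\frac\kappa2(1-e^{-4H/\kappa})}$.

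*The radial term.* Take $Q=\sum_{t\ge0}\mathcal N(0,se^{2t}I)/((t+1)(t+2))$. For $t=t(x)$,

$$D_{KL}(p_x\|Q)\le\kappa t+\tfrac12+2\log(t+2).$$

Lemma A.1 and Jensen's inequality give

$$H-\mathrm{CE}-\tfrac32\le\kappa\,\mathbb Et+2\log(\mathbb Et+2).$$

By (5), $\mathbb Et\le\mathbb E\ell+O(\log H)$, and Lemma A.3 gives $\mathbb E\ell=O(\sqrt H)$. Therefore $\mathbb E\ell\ge(H-O(\sqrt H))/\kappa-O(\log H)$.

Substituting both bounds into Lemma A.3 yields

$$\Delta\ge(1-O(H^{-1/2}))F_\beta(\kappa)-O(\log H).$$

Finally, $F_\beta(\kappa)$ is at least a constant times $H^{1/3}$. For $\kappa\le H$ this follows from (3). For $\kappa\ge H$ it holds because $\kappa(1-e^{-4H/\kappa})$ is increasing in $\kappa$. The $O(\log H)$ term is therefore absorbed. ∎

### A.5 Proof of Proposition 3.2

The rate of the simplex model is $R=\frac{d-1}2\log\frac1s$. Together with $\mathrm{CE}\ge0$, this proves the first claim.

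We have $F_\beta(d-1)\sim\mathcal I_\beta\sqrt{2H}$ and $\sqrt2\,\mathcal I_\beta<1$. Theorem 3.1 therefore gives the lower bound in the second claim.

For the upper bound, let $A>0$ solve $A^2/2=H+z_\beta A$, so that $A=\sqrt{2H}+O(1)$. Take $s=(1+A^2/d)^{-1}$ and the classifier rows $\mu_j/s$. Then $R\le A^2/2$.

Up to an isometry, the whitened means are $A(e_y-\mathbf 1/d)$. Given class $y$, the logit of $j\ne y$ minus the logit of $y$ is $A(G_j-G_y)-A^2$, with independent standard normal variables $G_j$. Applying Jensen's inequality to the $G_j$ with $j\ne y$ gives

$$\mathrm{CE}\le\mathbb E\log\big(1+de^{-A^2/2-AG_y}\big)\le\log2+A\,\mathbb E(G-z_\beta)_+.$$

By (2), $\Delta\le\log2+\mathcal I_\beta A$. ∎

### A.6 Proof of Theorem 3.3

The function $\mathcal I_\beta$ is strictly concave in $\beta$ and vanishes at $0$. Hence $k_\beta$ is strictly increasing, and $k_{\beta_2}/k_{\beta_1}=\gamma^2>1$.

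Put $\chi(u)=\frac13(u^{-1}+2\sqrt u)$. Then

$$\frac{\beta H}\kappa+\mathcal I_\beta\sqrt{\kappa/2}=c_\beta H^{1/3}\,\chi(\kappa/k_\beta).$$

The function $\chi$ decreases on $(0,1]$ and increases on $[1,\infty)$, with $\chi(1)=1$. For $u=\kappa/k_{\beta_1}$, its maximum over $\beta\in[\beta_1,\beta_2]$ is therefore $\max\{\chi(u),\chi(u/\gamma^2)\}$. This is smallest where the two values agree, namely at

$$u_*=\big(\gamma(1+\gamma)/2\big)^{2/3}\in(1,\gamma^2).$$

The value $\chi(u_*)>1$ is the constant in the theorem. By Theorem 2.1, $\Delta^*_\beta(d,1)\sim c_\beta H^{1/3}$ uniformly on $[\beta_1,\beta_2]$.

*Lower bound.* If $\kappa>H^{0.9}$, Theorem 3.1 gives a gap of at least a constant times $H^{0.45}$, so the ratio diverges. If $\kappa\le H^{0.9}$, then $e^{-4H/\kappa}\to0$ uniformly. Theorem 3.1 at $\beta_1$ and $\beta_2$ then gives a worst ratio of at least $\chi(u_*)-o(1)$.

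*Upper bound.* Take $\kappa=\lceil u_*k_{\beta_1}\rceil$ and draw one spherical code as in Lemma A.5. The models of that lemma differ across $\beta$ only through $\sigma$, so they form a rescaled family.

For each fixed $\beta$, (7) gives $\mathbb E\Delta_\beta\le(1+o(1))F_\beta(\kappa)$. Theorem 3.1 gives $\Delta_\beta\ge(1-o(1))F_\beta(\kappa)$ for every code. Hence $\Delta_\beta/F_\beta(\kappa)\to1$ in probability. For any finite grid in $[\beta_1,\beta_2]$, one code therefore achieves this ratio at all grid points.

At any other $\beta$, use the model of the nearest grid point $\beta'$. Its gap changes by $|\beta-\beta'|\,|R-H|$, and $|R-H|=O(H^{1/3})$ by (1). With mesh $\delta$, the limit superior of the worst ratio is at most $\chi(u_*)+O(\delta)$. Letting $\delta\to0$ completes the proof. ∎
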